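\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Coalition Sizes and Equilibrium in\\[2mm] Simple Coalitional Congestion Games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
In a simple coalitional congestion game each agent selects one resource from a common set, and the agents are grouped into coalitions that minimize their total cost. For arbitrary increasing costs it was known that a pure Nash equilibrium exists when no coalition exceeds a pair, and that a single triple can destroy it. We settle the existence problem for all coalition sizes. A coalition structure guarantees a pure equilibrium if and only if its sizes differ by at most one. Every finite set $S$ of permitted sizes falls into one of three cases. If $S\subseteq\{k,k+1\}$ for some $k$, an equilibrium always exists. If $S$ is $\{1,3\}$ or $\{1,2,3\}$, existence can fail but is decidable in polynomial time. For every other $S$, deciding existence is strongly NP-complete. We also show that every finite two-player game, up to strategic equivalence, is what remains of a game between one large coalition and one single agent after strictly dominated strategies are deleted. Finding a mixed equilibrium is therefore PPAD-hard.

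\section{Introduction}

Congestion games owe much of their usefulness to Rosenthal's theorem \cite{Ros} that they always have a pure Nash equilibrium. The theorem treats each user of the resources as a separate decision maker. Often, however, one decision maker controls several users. A company that submits jobs to shared servers, for instance, cares about the total delay of its jobs, and so takes account of the delay they impose on one another. Such situations are modeled by Coalitional Congestion Games (CCG), studied by Fotakis et al.\ \cite{FKS} and Hayrapetyan et al.\ \cite{HTW}. A closely related model, with integer-splittable demands, goes back to Rosenthal \cite{Ros2}.

Kuniavsky and Smorodinsky \cite{KS} asked which coalitions are compatible with equilibrium when nothing is assumed about the costs except that they increase. They considered simple games, in which every agent picks one resource from a common set. They proved that a pure equilibrium exists if all coalitions are singletons or pairs, and showed that a triple facing a singleton may have none. This left open both the coalition structures that guarantee an equilibrium and the possibility of recognizing the games that have one.

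We answer both questions. Our results, all for simple games with increasing costs, are the following:

\begin{enumerate}
\item A coalition structure guarantees a pure equilibrium if and only if its sizes differ by at most one (Theorem \ref{structure}).
\item For each finite set of permitted sizes we determine the complexity of the existence problem (Theorem \ref{trichotomy}). It is trivial if the sizes differ by at most one, polynomial if they are at most three, and strongly NP-complete in all other cases.
\item When sizes are unbounded and costs are written in binary, the problem is NP-complete already for two coalitions whose sizes differ by two (Theorem \ref{two}).
\item Every finite two-player game is strategically equivalent to a game between one coalition and one singleton, once strictly dominated strategies of the latter game are deleted. Hence finding a mixed equilibrium is PPAD-hard (Theorem \ref{universal}).
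\end{enumerate}

Apart from \cite{KS}, earlier existence results for these games restrict the costs. Linear costs give a potential game \cite{FKS}. Convex costs give a pure equilibrium in simple games \cite{HTW,TT}, and Harks et al.\ \cite{HKP} extend this to polymatroid strategy spaces under a regularity condition on marginal costs. Isolated examples without an equilibrium appear in \cite{KS,TT}. Dunkel and Schulz \cite{DS} prove that existence is strongly NP-hard to decide for integer-splittable flows in networks, and Klimm and Warode \cite{KW} prove PPAD-completeness for splittable flows with player-specific costs. Milchtaich \cite{Mil} represents every finite game as a weighted network congestion game. Those constructions draw on a network or on player-specific costs. In ours all agents are identical and all resources are parallel, so the difficulty comes from the coalitions alone.

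Section 2 sets up the model. Section 3 presents the results on pure equilibria, and Section 4 shows how far these games can be from potential games. The proofs for Section 3 are in the appendix.

\section{Model}

A \emph{Simple Congestion Game} $G$ consists of $N$ agents, a finite set $R$ of resources, and a nondecreasing cost function $P_r:\{1,\dots,N\}\to\mathbb R$ for each $r\in R$. Every agent chooses one resource. The number $c_r$ of agents choosing $r$ is its \emph{congestion}, and each of them pays $P_r(c_r)$.

A \emph{coalition structure} $C$ is a partition of the agents into $n$ coalitions, of sizes $k_1,\dots,k_n$. The players of the CCG $G^C$ are the coalitions. Members of a coalition are interchangeable, so we take a strategy of coalition $i$ to be a vector $x_i$ of nonnegative integers with $\sum_r x_{ir}=k_i$. Then $c_r=\sum_i x_{ir}$, and coalition $i$ pays
\[
\sum_{r\in R}x_{ir}P_r(c_r).
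\]
A profile is a \emph{pure Nash equilibrium} if no coalition can pay less by changing its strategy. It is \emph{strict} if every change makes the deviating coalition pay more. Unless we say ``mixed'', equilibrium means pure Nash equilibrium.

Suppose that a coalition places its $x$-th member on $r$, and that this raises the congestion to $\ell$. Its payment grows by the \emph{marginal cost}
\[
M_r(x,\ell)=P_r(\ell)+(x-1)\bigl(P_r(\ell)-P_r(\ell-1)\bigr),\qquad 1\le x\le \ell ,
\]
where the second term is zero for $x=1$. Withdrawing that member saves the same amount. We use two consequences of monotonicity throughout: $M_r(x,\ell)\ge P_r(\ell)$, and $M_r(x,\ell)$ is nondecreasing in $x$.

In computational statements the input consists of the coalition sizes and the full table of rational numbers $P_r(\ell)$. Our positive results hold for all nondecreasing costs. Our negative results hold even for positive, strictly increasing costs.

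\section{CCG and Pure Nash Equilibria}

Call a coalition structure \emph{balanced} if $|k_i-k_j|\le1$ for all $i,j$. Partitions into singletons and pairs are balanced, and this is the only property of them that is needed for existence.

\begin{proposition}\label{balanced}
If $G$ is a Simple Congestion Game and $C$ is balanced, then $G^C$ has a pure Nash equilibrium, and one can be computed in polynomial time.
\end{proposition}

The proof minimizes a variant of Rosenthal's function. It is a discrete counterpart of the potential for symmetric splittable routing with convex costs of Cominetti et al.\ \cite{CCS}. That symmetry can replace convexity is familiar from Cournot oligopoly \cite{McM}.

Are there other safe structures? One might expect a single small coalition to be harmless among many equal ones, or a difference of two to be negligible between large coalitions. Neither is true.

\begin{theorem}\label{structure}
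Let $C$ be a coalition structure. The game $G^C$ has a pure Nash equilibrium for every Simple Congestion Game $G$ if and only if $C$ is balanced.
\end{theorem}

\begin{example}\rm
Take seven agents and three resources with the following costs.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Congestion & 1 & 2 & 3 & 4 & 5 or more\\ \hline
$A$ & 0 & 0 & 12 & 16 & 300\\ \hline
$B$ & 0 & 0 & 12 & 16 & 300\\ \hline
$D$ & 17 & 300 & 300 & 300 & 300\\ \hline
\end{tabular}
\end{center}
With sizes $(3,2,2)$ or $(4,3)$ there is an equilibrium. With sizes $(3,3,1)$ there is none, by Lemma \ref{cycle}. Informally, one triple settles on $A$, $B$ and $D$, and the other is left to play matching pennies with the singleton, as in Example 1 of \cite{KS}.
\end{example}

When the structure is not balanced, existence depends on the costs. Can we tell from the costs whether an equilibrium exists? For a set $S$ of positive integers, let $\mathrm{PNE}(S)$ be this decision problem for games $G^C$ in which $G$ is simple and all coalition sizes belong to $S$. The following is our main result.

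\begin{theorem}\label{trichotomy}
Let $S$ be a nonempty finite set of positive integers.
\begin{enumerate}
\item[(i)] If $S\subseteq\{k,k+1\}$ for some $k$, then every instance of $\mathrm{PNE}(S)$ has an equilibrium, and one can be found in polynomial time.
\item[(ii)] If $S=\{1,3\}$ or $S=\{1,2,3\}$, then some instances have no equilibrium. A polynomial-time algorithm finds an equilibrium or reports that there is none.
\item[(iii)] For every other $S$, the problem $\mathrm{PNE}(S)$ is strongly NP-complete. This holds even if all coalitions but one have the same size.
\end{enumerate}
\end{theorem}

Thus a population of quadruples always has an equilibrium, but if one singleton is added then existence is NP-complete to decide.

The boundary between three and four has the following source. A coalition that already uses a resource may be unwilling to send one more member there, because this raises the payment of the member in place. It may still gain by sending all its members there at once. To deter this, the total payment of its other members must stay below a threshold. For triples this is a constraint on two numbers, which leads to a matching problem. For quadruples it is a constraint on three numbers, which leads to a hard packing problem. The algorithm in (ii) has a large exponent, which we have not tried to reduce.

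Does it help to have few coalitions? In general it does not.

\begin{theorem}\label{two}
Deciding whether $G^C$ has a pure Nash equilibrium is NP-complete for Simple Congestion Games $G$ and structures $C$ with two coalitions, of sizes $k$ and $k+2$. Here $k$ is part of the input and costs are written in binary.
\end{theorem}

\section{CCG and Potential}

Congestion games are exactly the finite games with an exact potential \cite{Ros,MS}. For structures containing a singleton and a pair, Kuniavsky and Smorodinsky \cite{KS} show that this potential survives only for linear costs. Does some weaker restriction on the strategic form survive in general? For two players, essentially none does.

\begin{theorem}\label{universal}
Let $\Gamma$ be a two-player game with rational cost matrices $X,Y\in[0,1]^{d\times q}$, where $q\ge2$. In polynomial time one can construct a Simple Congestion Game with $q+1$ resources and positive, strictly increasing costs, played by one coalition of size $26dq$ and one singleton, with the following property. Two rounds of deleting strictly dominated strategies, allowing domination by mixed strategies, leave a $d\times q$ game with costs
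\[
\bigl(Z+\varepsilon X_{ij},\ \ Z_i+\varepsilon Y_{ij}\bigr)
\]
for some constants $Z,Z_1,\dots,Z_d$ and $\varepsilon>0$. In particular, the mixed equilibria of the CCG are exactly those of $\Gamma$, and finding a mixed equilibrium of a simple CCG is PPAD-hard.
\end{theorem}

\begin{proof}
Let $K=26dq$, and number the resources $0,1,\dots,q$. Column $j$ will be the singleton's choice of resource $j$. Row $i$ will be the strategy $x^i$ that puts $t_i=20d+2i$ members on each of the resources $1,\dots,q$ and the remaining $z_i=q(6d-2i)$ members on resource $0$.

Set $\lambda_d=30d$, and define $\lambda_1,\dots,\lambda_{d-1}$ and $Z$ by
\begin{equation}\label{rows}
z_i\lambda_i+qt_i^2+t_i=Z\qquad(i=1,\dots,d).
\end{equation}
Subtracting consecutive equations gives $z_i\lambda_i=z_{i+1}\lambda_{i+1}+2q\sigma_i$, where $z_i=z_{i+1}+2q$ and $\sigma_i=t_i+t_{i+1}+1/q\in(40d,44d]$. So $\lambda_i$ is an average of $30d$, with weight $4dq$, and of numbers at most $44d$, with total weight less than $2dq$. Hence $\lambda_i<35d$. It follows that
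\[
\lambda_i-\lambda_{i+1}=\frac{2q}{z_i}(\sigma_i-\lambda_{i+1})>1 .
\]

We first use provisional costs. Resources $1,\dots,q$ cost $\ell$ at congestion $\ell$. Resource $0$ costs $\lambda_i$ for $z_{i+1}<\ell\le z_i$, where $z_{d+1}=-1$, and it costs $35dK+\ell$ for $\ell>z_1$.

The singleton pays at least $30d$ on resource $0$. By choosing uniformly among the other resources it pays at most $K/q+1=26d+1$ in expectation. So resource $0$ is dominated, with a margin of at least $1$.

Now let the singleton be on a resource $j\ge1$. By (\ref{rows}) every $x^i$ costs $Z$, and $Z\le35dK$. Let $x$ be any other strategy of the coalition. If $x_0>z_1$, then $x$ costs at least $Z+1$. Otherwise $z_{i+1}<x_0\le z_i$ for some $i$. Write $x_l=t_i+u_l$ for $l\ge1$, so that $U=\sum_l u_l=z_i-x_0\ge0$. The cost of $x$ exceeds $Z$ by
\[
(2t_i-\lambda_i)U+\sum_{l\ne j}u_l^2+u_j(u_j+1).
\]
All terms are nonnegative. The last two are integers, and both vanish only if $u=0$ or $u$ is minus the $j$-th unit vector. The first possibility is excluded by $x\ne x^i$ and the second by $U\ge0$. So $x$ is dominated by a row, again with a margin of at least $1$.

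Finally we perturb the costs. Let $\varepsilon=1/(10K)$ and
\[
g_{ij}=\varepsilon\Bigl(\frac{X_{ij}}{t_i}-Y_{ij}\Bigr),\qquad
\eta_{ij}=\frac1{q-1}\sum_{l=1}^q g_{il}-g_{ij}.
\]
Then $|\eta_{ij}|\le3\varepsilon$ and $\sum_{l\ne j}\eta_{il}=g_{ij}$. For $j\ge1$, add $\eta_{ij}$ to $P_j(t_i)$ and add $\varepsilon Y_{ij}$ to $P_j(t_i+1)$. For $z_{i+1}<\ell\le z_i$, subtract $\varepsilon(z_i-\ell)/K$ from $P_0(\ell)$. All costs are now positive and strictly increasing. No player's payment has changed by more than $3\varepsilon K=0.3$, so both dominations persist.

In row $i$ and column $j$ the singleton pays $t_i+1+\varepsilon Y_{ij}$, and the coalition pays
\[
Z+t_i(g_{ij}+\varepsilon Y_{ij})=Z+\varepsilon X_{ij}.
\]
Deleting strictly dominated strategies preserves the set of mixed equilibria. So do positive scaling and the addition of terms that do not depend on a player's own choice. The last assertion follows because finding a mixed equilibrium of a two-player game is PPAD-complete \cite{CDT}.
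\end{proof}

\appendix
\section{Appendix - Omitted Proofs}

\begin{proof}[Proof of Proposition \ref{balanced}]
Define
\[
\varphi_r(\ell)=\sum_{j=1}^{\ell}M_r\bigl(\lceil j/n\rceil,j\bigr).
\]
Let $c$ minimize $\sum_r\varphi_r(c_r)$ over the nonnegative integer vectors with sum $N$. Dynamic programming over the resources finds $c$ in polynomial time.

List the $N$ places resource by resource, and deal them out cyclically to the coalitions, starting with the larger coalitions. Since $C$ is balanced, coalition $i$ receives exactly $k_i$ places. Moreover, $\lfloor c_r/n\rfloor\le x_{ir}\le\lceil c_r/n\rceil$ for all $i$ and $r$.

Suppose a coalition changes its number of members on $r$ from $x$ to $x+z$. If $z>0$, its payment on $r$ rises by $\sum_{j=1}^{z}M_r(x+j,c_r+j)$, and $x+j\ge\lceil(c_r+j)/n\rceil$ in every term. If $z<0$, its payment falls by $\sum_{j=0}^{|z|-1}M_r(x-j,c_r-j)$, and $x-j\le\lceil(c_r-j)/n\rceil$ in every term. Since $M_r$ is nondecreasing in its first argument, in both cases the payment changes by at least $\varphi_r(c_r+z)-\varphi_r(c_r)$. The sum of these bounds over all resources is nonnegative by the choice of $c$.
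\end{proof}

\subsection*{Games without an equilibrium}

Two conventions shorten the constructions. The first lets us use weakly increasing and negative costs.

\begin{lemma}\label{normal}
Nondecreasing rational costs can be replaced, in polynomial time, by positive, strictly increasing integer costs so that no equilibrium is created and no strict equilibrium is destroyed.
\end{lemma}

\begin{proof}
Multiply all costs by a common denominator and add a common constant, so that they become nonnegative integers. This does not affect any coalition's preferences. Then replace $P_r(\ell)$ by $(N^2+1)P_r(\ell)+\ell$. The added term contributes between $0$ and $N^2$ to a coalition's payment, so every strict preference is preserved.
\end{proof}

The second convention concerns capacities. We say that a resource has \emph{capacity} $\gamma$ if it costs $\Omega$ at every congestion above $\gamma$, in which case it is \emph{overloaded}. Here $\Omega>2NV$, where $V$ bounds the absolute values of all other costs in the game. A \emph{slot} is a resource of capacity one, and its \emph{price} is its cost at congestion one.

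If the total capacity is at least $N$, then no resource is overloaded in an equilibrium. Indeed, a coalition using an overloaded resource pays more than $NV$. The other coalitions leave at least $k_i$ places free, so it could pay at most $NV$ instead.

\begin{definition}\label{gadget}\rm
Let $C$ have smallest size $\kappa$ and largest size $K$. Let $t\in\{\kappa,2\}$ satisfy $\kappa\le t\le K-2$. Put
\[
h=|\{i:k_i>t\}|,\qquad \beta=\sum_i\min(k_i,t),\qquad p=N-\beta-h-1 .
\]
Then $1\le h<n$ and $p\ge0$. The \emph{cycling game} has the following resources.
\begin{itemize}
\item Resource $A$ has capacity $h+2$. It costs $0$ up to congestion $h$, then $\alpha$, then $\alpha'$.
\item Resource $B$ has capacity $\beta+1$. It costs $0$ up to congestion $\beta-1$, then $u$, then $u+w$.
\item There are $p$ \emph{cheap slots}, with arbitrary prices in $[\pi,\pi+1]$.
\end{itemize}
The constants are
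\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $\alpha$ & $\alpha'$ & $u$ & $w$ & $\pi$\\ \hline
$t=1$ & $12$ & $16$ & $12$ & $4$ & $17$\\ \hline
$t\ge2$ & $10t-6$ & $10t+1$ & $10$ & $10-10/t$ & $10t+2$\\ \hline
\end{tabular}
\end{center}
\end{definition}

The total capacity is $N+2$. The relevant marginal costs are
\[
\begin{aligned}
M_A(x,h+1)&=x\alpha, & M_A(x,h+2)&=\alpha'+(x-1)(\alpha'-\alpha),\\
M_B(x,\beta)&=xu, & M_B(x,\beta+1)&=u+xw .
\end{aligned}
\]
For $t\ge2$ we have $u+tw=10t$ and $5\le w<10$. Substitution now gives, for all permitted $t$,
\begin{gather}
\alpha<u+\kappa w,\qquad tu<\alpha'<\pi,\qquad u+tw<\pi, \label{low}\\
\pi+1<2\alpha'-\alpha<(t+1)u,\qquad \pi+1<u+(t+1)w<2\alpha. \label{high}
\end{gather}

\begin{lemma}\label{cycle}
In every profile of the cycling game without overload, some coalition gains by moving one member to a resource with spare capacity. Hence the game has no equilibrium.
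\end{lemma}

\begin{proof}
Note that $\sum_i\min(k_i,t+1)=\beta+h$.

Suppose first that a slot is empty. Then $c_A+c_B\ge\beta+h+2$, so $c_A\ge h+1$ and $c_B\ge\beta$. Some coalition has at least $t+2$ members on $A$ and $B$ together. It therefore has at least two on $A$ or at least $t+1$ on $B$. By (\ref{high}), withdrawing one of them saves more than $\pi+1$, so the coalition gains by moving it to the empty slot.

If all slots are occupied, then $c_A+c_B=\beta+h+1$ and there are three cases.

\emph{Case 1: $(c_A,c_B)=(h,\beta+1)$.} Since $h<n$, some coalition is absent from $A$. Either it holds a slot, or all its members, of which there are at least $\kappa$, are on $B$. It can thus save at least $\min(\pi,u+\kappa w)$ by withdrawing a member. Placing that member on $A$ costs $\alpha$, which is less.

\emph{Case 2: $(c_A,c_B)=(h+2,\beta-1)$.} Some coalition $i$ has fewer than $\min(k_i,t)$ members on $B$. It has a member on $A$ or on a slot, whose withdrawal saves at least $\alpha'$. Placing that member on $B$ costs at most $tu<\alpha'$.

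\emph{Case 3: $(c_A,c_B)=(h+1,\beta)$.} Consider a coalition that holds a slot. If it is absent from $A$, it gains by moving there, since $\alpha'<\pi$. If it has fewer than $t$ members on $B$, it gains by moving there, since $u+tw<\pi$. We may therefore assume that every coalition $i$ has at least $\min(k_i,t+1)$ members on $A$ and $B$ together. By counting, one coalition has exactly $t+2$ members there.
\begin{itemize}
\item If at least two of them are on $A$, then at most $t$ are on $B$. A move from $A$ to $B$ saves at least $2\alpha$ and costs at most $u+(t+1)w$.
\item Otherwise at most one is on $A$ and at least $t+1$ are on $B$. A move from $B$ to $A$ saves at least $(t+1)u$ and costs at most $2\alpha'-\alpha$.
\end{itemize}
By (\ref{high}), the move is profitable in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Sufficiency is Proposition \ref{balanced}. If $C$ is not balanced, then $t=\kappa$ is permitted in Definition \ref{gadget}. Lemmas \ref{cycle} and \ref{normal} give a game without an equilibrium.
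\end{proof}

\subsection*{Hardness}

We now modify the cycling game so that the cycle can be escaped only by solving a packing problem.

\begin{definition}\rm
Take a cycling game with $t\ge2$ and $\beta\ge n+K$. Let $\Lambda=K(\pi+1)$ and $J>0$. The \emph{packing game} is obtained by two changes. The cost of $B$ at congestions up to $n$ is lowered to $-J$, and $e=\beta-1-n$ \emph{expensive slots} are added, with arbitrary prices above $\Lambda$.

The \emph{items} of the game are $h+2$ copies of $\alpha'$ and the prices of all slots. There are $h+2+p+e=N-n$ items. A \emph{packing} is a division of the items into $n$ bundles, such that bundle $i$ has $k_i-1$ items and every bundle has sum at most $J$.
\end{definition}

\begin{lemma}\label{packing}
If the packing game has an equilibrium, then a packing exists. If there is a packing whose sums are all less than $J$, then the game has a strict equilibrium.
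\end{lemma}

\begin{proof}
Consider an equilibrium. It has no overload. We first show that $c_B>n$ is impossible.

Suppose that $c_B>n$ and that an expensive slot is occupied. One of the resources of the cycling game has spare capacity, and a member can be added to it at a marginal cost of at most $K(\pi+1)=\Lambda$. So the holder of the expensive slot gains by moving there.

Suppose that no expensive slot is occupied. Then we have a profile of the cycling game without overload. All such profiles have $c_B\ge N-(h+2)-p=\beta-1>n$, where the cost of $B$ is unchanged. So the move given by Lemma \ref{cycle} is still profitable.

Hence $c_B\le n$. The other resources have total capacity $N-n$, so they are all full and $c_B=n$. A coalition absent from $B$ could move a member there and pay $0$ for it, in place of a positive amount. So each coalition has exactly one member on $B$. The payments of its other members form a bundle of items, and the coalition pays the sum of this bundle minus $J$. By moving all its members to $B$ it would create congestion at most $n+K-1\le\beta-1$ and pay $0$. Thus each bundle has sum at most $J$.

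Conversely, take a packing with all sums less than $J$. Let each coalition put one member on $B$ and the others on the resources corresponding to its bundle. Each coalition pays a negative amount. A deviation adds members to some resource. If this is not $B$, it becomes overloaded and the deviator pays a positive amount. If it is $B$, then no resource has a negative cost any more. So the profile is a strict equilibrium.
\end{proof}

Existence of an equilibrium is in NP, because a best reply can be computed by dynamic programming over the resources. In both reductions below, a packing, if one exists, can be chosen with all sums less than $J$. Lemmas \ref{packing} and \ref{normal} then give a game with positive, strictly increasing costs that has an equilibrium exactly when a packing exists.

\begin{proof}[Proof of Theorem \ref{trichotomy}(iii)]
A set $S$ not covered by (i) or (ii) contains sizes $a$ and $b$ with $b\ge a+2$ and $b\ge4$. Put $t=\max(a,2)$ and $d=b-t$, so that $d\ge2$.

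We reduce from the following problem. Given positive integers $v_1,\dots,v_{2q}$ and $T_1,\dots,T_q$ with $\sum v_i=\sum T_j$, can the $v_i$ be divided into pairs with sums $T_1,\dots,T_q$? If each pair must take one number from each of two given halves, this is Numerical Matching with Target Sums, which is strongly NP-complete \cite[Problem SP17]{GJ}. Adding a constant larger than every target to one half and to all targets enforces that requirement. So our version is strongly NP-complete as well. Let $F=1+\sum T_j$.

\emph{The coalitions.} Put $z=q+3$ and $h=dz-2$. Take $h$ coalitions of size $b$ and one of size $a$. Then
\[
n=h+1,\qquad \beta=th+a,\qquad p=h(d-1)-1,\qquad e=(t-1)h+a-2 .
\]
Since $h\ge d+3$, we have $\beta\ge n+b$, as a packing game requires. Put $D=h-1-z-q$, which equals $(d-1)z-3-q$ and is nonnegative.

\emph{The light items.} Call the copies of $\alpha'$ and the cheap prices \emph{light}, and let the \emph{weight} of a light item be its value minus $\alpha'$. There are $h+2=dz$ items of weight $0$. Since $\pi=\alpha'+1$, we may give the cheap slots any weights in $[1,2]$. Give $2q$ of them the weights $1+v_i/F$. Give the others weight $2$ and call them \emph{fillers}. The number of fillers is
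\begin{equation}\label{fillers}
p-2q=q(d-2)+Dd+(d+1).
\end{equation}

\emph{The expensive items.} Define $h-1$ \emph{bins}: $z$ of volume $0$, one of volume $2(d-1)+T_j/F$ for each $j=1,\dots,q$, and $D$ of volume $2d$. Let $H=4\Lambda$. The expensive items are:
\begin{itemize}
\item a \emph{bin item} of value $H-d\alpha'-\gamma$ for each bin, where $\gamma$ is its volume;
\item $(t-2)n$ \emph{giants} of value $2H$;
\item if $a\ge2$, one \emph{stopper} of value $H$.
\end{itemize}
Their number is $e$. Every bin item exceeds $3\Lambda$, because $d\alpha'+\gamma\le d(\pi+1)<\Lambda$. Finally, set
\[
J=2H(t-2)+H+\frac1{2F}.
\]

\emph{From a packing to a pairing.} No bundle can hold more than $t-2$ giants, so each holds exactly $t-2$. This leaves room $H+1/(2F)$ in each bundle. If $a\ge2$, the bundle with the stopper has room for nothing else. It has $t-1=a-1$ items, so it belongs to the small coalition. If $a=1$, the bundle of the small coalition is empty.

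Each of the $h$ large bundles has $d+1$ items besides its giants, and no two bin items fit together. So $h-1$ of these bundles consist of giants, one bin item and $d$ light items. The last consists of giants and $d+1$ light items. Weights and volumes are multiples of $1/F$. Hence a bundle with a bin item has sum at most $J$ exactly when the total weight of its light items is at most the volume of the bin, and then its sum is less than $J$. The last bundle and the bundle of the small coalition always have sum less than $J$.

The $z$ bins of volume $0$ must take all $dz$ items of weight $0$. Every remaining light item has weight greater than $1$, so the bin of $T_j$ holds at most $d-2$ fillers. A bin of volume $2d$ holds at most $d$ fillers, and the last bundle at most $d+1$. By (\ref{fillers}), all these bounds are attained. The bin of $T_j$ therefore holds $d-2$ fillers and two items that encode numbers $v,v'$ with $v+v'\le T_j$. Since $\sum v_i=\sum T_j$, equality holds for every $j$.

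\emph{From a pairing to a packing.} Distribute the items as just described, with the $j$-th pair in the bin of $T_j$. All sums are less than $J$.

For fixed $a$ and $b$, all costs are multiples of $1/(2Ft)$ and are bounded by a polynomial in $q$. The integers produced by Lemma \ref{normal} are thus polynomial in $q$ and $F$, which proves strong NP-hardness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Given positive integers $v_1,\dots,v_{2q}$ with sum $2W$, it is NP-complete to decide whether $q$ of them have sum $W$ \cite[Problem SP12]{GJ}. Assume $q\ge2$, put $t=q+2$, and take two coalitions of sizes $t$ and $t+2$. Then $h=1$, $\beta=2t\ge n+K$, $p=0$ and $e=2q+1$.

Let $U=10\Lambda$. Give one expensive slot the price $\Lambda+1$ and the others the prices $U(W+v_i)$. Call these last $2q$ items \emph{main}, and set
\[
J=U\bigl((q+1)W+\tfrac12\bigr).
\]
The two bundles have $q+1$ and $q+3$ items. Any $q+1$ main items exceed $J$. So in a packing each bundle holds $q$ main items, and the corresponding $v_i$ have sum at most $W$, hence exactly $W$.

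Conversely, the four items that are not main have sum $3\alpha'+\Lambda+1<U/2$. So an equal division of the $v_i$ extends to a packing with both sums less than $J$.
\end{proof}

\subsection*{Coalitions of size at most three}

\begin{proof}[Proof of Theorem \ref{trichotomy}(i) and (ii)]
Part (i) is Proposition \ref{balanced}. The instances without an equilibrium in (ii) come from Theorem \ref{structure}. It remains to give an algorithm for coalitions of size at most three.

If $|R|\le18$, the number of strategies is bounded, and we can enumerate how many coalitions play each of them. Assume $|R|>18$, and put $P_r(\ell)=P_r(N)$ for $\ell>N$.

\medskip\noindent\emph{Step 1: A bounded set of resources receives all deviations.}
A \emph{frame} is a set of $18$ \emph{special} resources, together with a congestion $c_s$ for each special $s$. The other resources are \emph{ordinary}. There are polynomially many frames. Given a frame, let $\tau_j$ be the sixth smallest of the numbers $P_s(c_s+j)$ over special $s$, for $j=1,2,3$. Let $\mu$ be the smallest of the numbers $P_s(c_s+1)$, and fix a special resource $s^*$ that attains it.

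A congestion $\ell$ is \emph{admissible} for an ordinary resource $r$ if
\[
P_r(\ell+j)\ge\tau_j\quad(j=1,2,3),\qquad\text{and}\qquad P_r(\ell)\le\tau_1\ \text{ when }\ell\ge1 .
\]
A profile \emph{fits} the frame if it has the prescribed special congestions and all its ordinary congestions are admissible.

Every equilibrium fits some frame. Indeed, choose the special resources to include, for each $j$, six resources with the smallest values of $P_r(c_r+j)$. The first condition then holds. If the second failed at $r$, a coalition using $r$ could move a member to a special resource that it does not use, at a cost of at most $\tau_1$, and it would gain.

In a profile that fits the frame, a coalition with a profitable deviation also has one that adds members to special resources only. To see this, let the deviation from $x$ to $x'$ add $j\ge1$ members to an ordinary resource $r$. The two strategies together use at most six resources, one of which is $r$. So some special $s$ with $P_s(c_s+j)\le\tau_j$ is used by neither. Redirecting the $j$ members from $r$ to $s$ saves at least $jP_r(c_r+j)\ge j\tau_j$ and costs at most $j\tau_j$. Repeat this for every such $r$.

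Call a strategy \emph{stable} if it has no profitable deviation that adds members to special resources only. Stability depends only on the frame and on the congestions of the ordinary resources that the strategy uses. Our task is to find, for some frame, a profile that fits it and in which all strategies are stable.

\medskip\noindent\emph{Step 2: Stability can almost be tested one resource at a time.}
If a strategy uses at most one ordinary resource, its stability is a condition on that resource alone, given the frame. Any other strategy has one of three forms.

\begin{enumerate}
\item[(a)] \emph{All members are on distinct resources, and none is on $s^*$.} The strategy is stable if and only if every member pays at most $\mu$. The condition is necessary because any member can move to $s^*$. It is sufficient because each withdrawn member then saves at most $\mu$, while each added member costs at least $\mu$.

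\item[(b)] \emph{Two members are on an ordinary $r$ and one is on an ordinary $r'\ne r$.} The strategy is stable if and only if $P_{r'}(c_{r'})\le\mu$ and the two members on $r$ would be stable as a coalition of their own. Necessity is clear. For sufficiency, consider a deviation that vacates $r'$. Returning a member from a special resource to $r'$ saves at least $\mu$ and costs at most $\mu$. What remains involves only the two members on $r$, and is not profitable.

\item[(c)] \emph{One member is on $s^*$ and the others are on distinct ordinary resources $r,r'$.} For $j=0,1,2$, let $g_j$ be the least cost of placing $1+j$ members on special resources, minus $P_{s^*}(c_{s^*})$. The other coalitions are held fixed, so $g_j$ depends only on the frame. The strategy is stable if and only if
\[
g_0\ge0,\qquad P_r(c_r)\le g_1,\qquad P_{r'}(c_{r'})\le g_1,\qquad P_r(c_r)+P_{r'}(c_{r'})\le g_2 .
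\]
\end{enumerate}

Only the last inequality involves two ordinary resources. Call a cost \emph{low} if it is at most $g_2/2$, and \emph{high} otherwise. The inequality holds automatically for two low costs and fails for two high costs.

\medskip\noindent\emph{Step 3: Reduction to counting.}
A \emph{class} specifies the size of a coalition, its number of members on each special resource, and a list of \emph{roles}, one for each ordinary resource it uses. The \emph{multiplicity} of a role is the number of members on that resource. We split form (c) into a class with two low roles and a \emph{mixed} class with one low role and one high role. The numbers of classes and roles are bounded by an absolute constant.

By Step 2, each class has a test that depends only on the frame, and each role has a test that depends only on the frame, the resource and its congestion. A strategy is stable exactly when it passes all its tests and, if it is in the mixed class, its two ordinary costs add up to at most $g_2$.

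Enumerate the number $\nu_\sigma$ of coalitions in each class $\sigma$. Keep the choices that agree with $C$ and with the special congestions, and in which every class with $\nu_\sigma>0$ passes its test. We then look for nonnegative integers $y_{r\rho}$, the number of \emph{uses} of the ordinary resource $r$ in role $\rho$. These numbers and the multiplicities determine $c_r$. We require:
\begin{enumerate}
\item[(1)] For each $r$, the congestion $c_r$ is admissible, $r$ passes the test of every role with $y_{r\rho}>0$, and $\sum_{\rho\in\sigma}y_{r\rho}\le\nu_\sigma$ for every class $\sigma$.
\item[(2)] $\sum_r y_{r\rho}=\nu_\sigma$ for every role $\rho$ of every class $\sigma$.
\item[(3)] The high and low uses of the mixed class can be matched so that each pair costs at most $g_2$.
\end{enumerate}

These conditions are clearly necessary. They are also sufficient. For a class $\sigma$ other than the mixed one, join each of its roles $\rho$ to each ordinary resource $r$ by $y_{r\rho}$ parallel edges. Every role has degree $\nu_\sigma$ and every resource has degree at most $\nu_\sigma$. By K\"onig's theorem, the edges of a bipartite multigraph of maximum degree $\nu$ split into $\nu$ matchings, which can be found in polynomial time. Each of our $\nu_\sigma$ matchings covers all roles, and so gives one coalition a stable strategy. For the mixed class use (3). Its two resources are distinct because their costs differ.

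\medskip\noindent\emph{Step 4: Dynamic programming.}
List the uses of the mixed class in decreasing order of the distance of their cost from $g_2/2$, with low before high in case of a tie. A high use is compatible with exactly those low uses that precede it. Given (2), condition (3) therefore says that no initial segment of the list contains more high uses than low uses.

The position of a resource in this list depends on its congestion, but only mildly. An admissible $\ell\ge1$ satisfies $P_r(\ell)\le\tau_1\le P_r(\ell+1)$. So at most one admissible positive congestion gives $r$ a cost below $\tau_1$. Call this cost $v_r$, if it exists. Every other admissible positive congestion gives cost exactly $\tau_1$.

Enumerate the total number $\omega$ of uses of the mixed class at cost $\tau_1$, and treat them as a single batch. Sort the resources, by their values $v_r$, together with the batch, by its value $\tau_1$, in the order described above. Resources without a value $v_r$ go first.

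Process the resources in this order. For each one, choose one of the polynomially many vectors $(y_{r\rho})_\rho$ that satisfy (1). The state consists of the partial sums in (2) and the number of uses of the mixed class chosen so far at cost $\tau_1$. A use at cost $v_r$ enters the list when $r$ is processed, and the $\omega$ uses at cost $\tau_1$ enter when the batch is reached. The state thus determines how many high and low uses have entered. We discard it if the high uses are more numerous. At the end we accept if (2) holds and exactly $\omega$ uses of the mixed class were chosen at cost $\tau_1$.

The state has a bounded number of coordinates, each at most $N$, so this takes polynomial time. An accepting computation yields an equilibrium by Step 3. If no computation accepts, for any of the enumerated choices, then by Step 1 there is no equilibrium.
\end{proof}

\end{document}
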